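# Central Limit Theorems for Joint Embeddings of Arbitrary Metric Measure Spaces into Low-Dimensional Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The relaxed embedded Wasserstein distance $\mathrm{EW}_\lambda$ aligns two metric measure spaces inside a fixed target. We study the error of $\mathrm{EW}_\lambda^2$ when each input is replaced by $n$ independent samples. Let the target be a compact subset of a complete Riemannian surface or of $\mathbb R^3$, $\mathbb S^3$ or $\mathbb H^3$. Then the error is $O(n^{-1/2})$ for all compact inputs, with no assumption on their dimension. For almost every continuous reweighting of the inputs, the rescaled error is asymptotically Gaussian and the bootstrap is consistent. If one input is rectifiably connected, the rescaled error converges for every choice of weights, and its limit is the minimum of a Gaussian process indexed by the optimal embeddings. On surfaces, connectedness suffices. This limit law fails for cubes of dimension at least four. For an arbitrary compact target and one rectifiably connected input, a central limit theorem centered at the mean still holds for almost every reweighting. We prove the same theorems for Mémoli's squared Gromov–Wasserstein distance, where the low-dimensional hypothesis is that one of the two spaces lies in $\mathbb R^3$.

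## 1 Introduction

Two datasets without a common metric can be compared by placing them in a common space. Beier, Piening, Beinert and Steidl [1] do this with an unbalanced optimal transport (OT) problem whose marginals are tied to the inputs by Gromov–Wasserstein (GW) penalties. In applications such as single-cell alignment, the inputs are samples. To interpret the computed value, one needs to know its sampling error.

For the GW distance between the inputs, this error depends on their dimension. Already in $\mathbb R^5$ it can be of order $n^{-2/5}$ [4]. We show that a joint embedding into a low-dimensional target behaves differently. Its value has root-$n$ fluctuations even for infinite-dimensional inputs, and these fluctuations can be identified.

### 1.1 Previous Work

**Sampling Rates.** Rates for the GW distance with squared Euclidean costs were found in [3], using lower complexity adaptation [5]. The closest work is by Leung, Okada and Wong [4], who treat general exponents, including Mémoli's distance [2]. They obtain the rate $n^{-1/2}$ when one space lies in a manifold of dimension at most three and the other has polynomial covering numbers. Consistency of multidimensional scaling under sampling is studied in [6]. For Max-Cut and dense constraint satisfaction, root-$n$ rates were recently proved in [7].

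**Limit Laws.** For linear OT, limit laws centered at the population value are known up to dimension three [8], also for infima over families of costs such as the Procrustes problem [9]. Central limit theorems centered at the mean go back to [10]. For GW distances, [11] covers discrete, semi-discrete and entropic problems with squared Euclidean costs. We know of no earlier limit law for $\mathrm{EW}_\lambda$, or for Mémoli's unregularized distance between non-discrete spaces.

**Techniques.** Our mean value inequality adapts the local duality argument of [4, Prop. 2.1]. A related interpolation appears in [12]. We also use the Gaussian comparison behind vector contraction inequalities [13] and the Efron–Stein linearization of [10]. Uniqueness of Kantorovich potentials on connected supports is studied in [14]. Our planar uniqueness proof is a Morse–Sard argument, related to [15].

### 1.2 Contribution

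Call a target *admissible* if it is finite, or a compact subset of a complete connected Riemannian surface or of $\mathbb R^3$, $\mathbb S^3$ or $\mathbb H^3$. It carries the restricted distance. This includes the planar, spherical and toroidal targets of [1].

1. For admissible targets and arbitrary compact inputs, the sampling error is $O(n^{-1/2})$. Up to $\varepsilon n^{-1/2}$, it depends only on the sample counts in a fixed finite partition.
2. For admissible targets and almost every reweighting of arbitrary compact inputs, we prove a central limit theorem and bootstrap consistency.
3. For admissible targets and one rectifiably connected input, we find the limit law for all weights. We also show which optimal embeddings the sample selects.
4. For arbitrary compact targets and one rectifiably connected input, we prove a central limit theorem centered at the mean, for almost every reweighting.
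5. We transfer these results to Mémoli's GW distance.

The main step is an equicontinuity estimate for the dual potentials that does not use the entropy of the inputs. Appendix A contains the proofs.

## 2 OT-Based Distances and Their Potentials

Fix compact metric spaces $X_1,X_2,Z$ of diameter at most $D$, and fix $\lambda>0$. For a probability measure $\gamma$ on $X_i\times Z$, put
$$J_\gamma(x,z)=\int\bigl(d_{X_i}(x,x')-d_Z(z,z')\bigr)^2\,d\gamma(x',z'),\qquad G(\gamma)=\int J_\gamma\,d\gamma .$$
Mémoli's squared distance $\mathrm{GW}^2$ is the minimum of $G$ over all couplings of two given measures.

Let $\xi=(\xi_1,\xi_2)$ be a pair of probability measures on $X_1$ and $X_2$. Let $\Pi(\xi)$ be the set of probability measures on $\Omega=X_1\times Z\times Z\times X_2$ with $X_i$-marginals $\xi_i$. For such a 4-plan $\alpha$, let $\gamma_i$ be the law of $(x_i,z_i)$. By [1, Section 3], the squared relaxed embedded Wasserstein distance is
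$$V(\xi)=\min_{\alpha\in\Pi(\xi)}F(\alpha),\qquad F(\alpha)=\int d_Z^2(z_1,z_2)\,d\alpha+\lambda G(\gamma_1)+\lambda G(\gamma_2).$$
We write $\mathrm{Opt}(\xi)$ for the set of minimizers. Two minimizers are *congruent* if they differ by an isometry between the subsets of $Z$ that they occupy.

We have $F(\alpha)=\iint K\,d\alpha\,d\alpha$ for a symmetric Lipschitz kernel $K\ge0$. The linearization of $F$ at $\alpha$ is
$$K_\alpha(\omega)=2\int K(\omega,\cdot)\,d\alpha=d_Z^2(z_1,z_2)+2\lambda\sum_{i=1}^2J_{\gamma_i}(x_i,z_i)+c_\alpha ,$$
where $c_\alpha$ is a constant. Let $\Lambda(\alpha;\xi')$ be the set of optimal Kantorovich pairs $\varphi=(\varphi_1,\varphi_2)$ for the marginals $\xi'$ and the cost $\min_{z_1,z_2}K_\alpha$. We require that $\varphi_1$ and $\varphi_2$ are $c$-transforms of each other. This set is nonempty [16, Thm. 5.10], and its elements are $L$-Lipschitz with $L=4\lambda D$.

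We identify potentials up to a constant in each component, and $\|\cdot\|$ denotes the quotient supremum norm. We write $\langle\varphi,h\rangle=\sum_i\int\varphi_i\,dh_i$.

Let $\hat\xi=(\hat\xi_1,\hat\xi_2)$ be the empirical measures of two independent i.i.d. samples of size $n$ from $\xi_1$ and $\xi_2$. Set
$$\mathbb G_n(\varphi)=\sqrt n\,\langle\varphi,\hat\xi-\xi\rangle,\qquad \sigma^2(\varphi)=\sum_i\operatorname{Var}_{\xi_i}(\varphi_i).$$
Let $\mathbb G$ be the centered Gaussian process with the covariance of $\mathbb G_n$. Given finite Borel partitions of $X_1$ and $X_2$, define
$$\tilde\xi_i=\sum_A\hat\xi_i(A)\,\xi_i(\cdot\mid A),$$
where the sum runs over the cells of positive mass. This measure depends on the sample only through the cell counts.

## 3 Limit Theorems

Our first theorem reduces the sampling problem to a finite-dimensional one.

**Theorem 3.1.** Let $Z$ be admissible.

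(i) There is a constant $C$, depending only on $Z$ and $D$, such that for all inputs and all $n$,
$$\mathbb E|V(\hat\xi)-V(\xi)|\le C(1+\lambda)\,n^{-1/2}.$$

(ii) For every $\varepsilon>0$ there is $\delta>0$, independent of $n$ and $\xi$, such that
$$\mathbb E|V(\hat\xi)-V(\tilde\xi)|\le\varepsilon\, n^{-1/2}$$
whenever all cells have diameter at most $\delta$.

From now on we assume $X_i=\operatorname{supp}\xi_i$. For $\rho\in C(X_1)\times C(X_2)$, let $\xi^\rho_i$ be the probability measure proportional to $e^{\rho_i}\xi_i$. We call $\xi$ *regular* if $\rho\mapsto V(\xi^\rho)$ is Gâteaux differentiable at $0$. A property holds for *almost every* $\rho$ if it holds almost surely under every nondegenerate Gaussian measure on $C(X_1)\times C(X_2)$.

**Theorem 3.2.** For every $\xi$, the pair $\xi^\rho$ is regular for almost every $\rho$. If $Z$ is admissible and $\xi$ is regular, there is a potential $\varphi$, lying in $\Lambda(\alpha;\xi)$ for all $\alpha\in\mathrm{Opt}(\xi)$, such that
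$$\mathbb E\bigl|\sqrt n\,(V(\hat\xi)-V(\xi))-\mathbb G_n(\varphi)\bigr|\to0 .$$
In particular, $\sqrt n\,(V(\hat\xi)-V(\xi))$ converges in law to $\mathcal N(0,\sigma^2(\varphi))$.

Let $\hat\xi^*$ be obtained by resampling $n$ points from each $\hat\xi_i$. Then the conditional law of $\sqrt n\,(V(\hat\xi^*)-V(\hat\xi))$ converges to the same limit, weakly in probability.

When $\sigma(\varphi)>0$, the ordinary bootstrap therefore gives asymptotically exact confidence intervals. The theorem needs no uniqueness of the optimal embedding.

Under a connectivity assumption we can treat all weights. A space is *rectifiably connected* if any two of its points are joined by a curve of finite length.

**Theorem 3.3.** Let $Z$ be admissible. Suppose that one input is rectifiably connected, or that one input is connected and $Z$ lies in a surface. Then $\Lambda(\alpha;\xi)$ has a single element $\varphi_\alpha$ for each $\alpha\in\mathrm{Opt}(\xi)$, and
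$$\sqrt n\,(V(\hat\xi)-V(\xi))\ \xrightarrow{\ d\ }\ \min_{\alpha\in\mathrm{Opt}(\xi)}\mathbb G(\varphi_\alpha).$$
The limit is Gaussian if all minimizers are congruent.

Moreover, choose $\alpha_n\in\mathrm{Opt}(\hat\xi)$ and a $W_1$-nearest point $\bar\alpha_n\in\mathrm{Opt}(\xi)$, both measurably. Then $W_1(\alpha_n,\bar\alpha_n)\to0$ almost surely, and
$$\mathbb G_n(\varphi_{\bar\alpha_n})-\min_{\alpha\in\mathrm{Opt}(\xi)}\mathbb G_n(\varphi_\alpha)\to0\quad\text{in probability}.$$

Thus, when several joint embeddings are optimal, the sample selects one that asymptotically minimizes the empirical process.

The next theorem applies to every compact target, including compact families of Gaussians as in [1].

**Theorem 3.4.** Let $Z$ be any compact metric space, and let one input be rectifiably connected. Suppose that $\xi$ is regular or that all minimizers are congruent. Then all minimizers have the same unique potential $\varphi$, and
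$$\sqrt n\,\bigl(V(\hat\xi)-\mathbb E V(\hat\xi)\bigr)-\mathbb G_n(\varphi)\to0\quad\text{in }L^2 .$$

Neither regularity in Theorem 3.2 nor the dimension bound in Theorem 3.3 can be dropped.

**Proposition 3.5.**

(i) Let $X_1=X_2=Z=\{0,1\}$, with weights $(1/3,2/3)$ on both inputs. Then $\sqrt n\,(V(\hat\xi)-V(\xi))$ has no centered Gaussian limit, not even a degenerate one.

(ii) Let $X_1=X_2=Z=[0,1]^d$ with Lebesgue measure and $d\ge4$. Then $V(\xi)=0$ and every $\varphi_\alpha$ is zero. However, $V(\hat\xi)\ge c\,n^{-2/d}$ with probability tending to one, where $c=c(d,\lambda)>0$.

Finally, the results carry over to the GW distance itself.

**Theorem 3.6.** Replace $V$ by $\mathrm{GW}^2$ between the two inputs, 4-plans by couplings, $Z$ by $X_2$, and $\lambda$ by $1$. Define regularity and potentials accordingly.

(i) The pair $\xi^\rho$ is regular for almost every $\rho$. If $\xi$ is regular and one space is rectifiably connected, the conclusion of Theorem 3.4 holds.

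(ii) If $X_2\subset\mathbb R^3$ and $X_1$ is any compact metric space, Theorems 3.1–3.3 hold. The surface alternative in Theorem 3.3 becomes $X_2\subset\mathbb R^2$.

## 4 Local Duality and Complexity of the Potentials

The proofs rest on three propositions. The first two hold for every compact target.

**Proposition 4.1.**

(i) $|V(\xi')-V(\xi'')|\le L\sum_iW_1(\xi'_i,\xi''_i)$ for all pairs $\xi',\xi''$.

(ii) If $\alpha^k\to\alpha$ and $\zeta^k\to\zeta$ weakly, then any sequence $\varphi^k\in\Lambda(\alpha^k;\zeta^k)$ has a subsequence converging to an element of $\Lambda(\alpha;\zeta)$. Weak limits of minimizers are minimizers for the limiting marginals.

(iii) We have
$$V(\xi'')-V(\xi')\le\sup\,\langle\varphi,\xi''-\xi'\rangle .$$
The supremum runs over $\varphi\in\Lambda(\alpha;\xi'')$, where $\alpha$ is a minimizer for some pair on the segment $[\xi',\xi'']$.

(iv) Let $h_i=g_i\xi_i$ with $g_i$ bounded and of mean zero. Every limit point of $(V(\xi+th)-V(\xi))/t$ as $t\downarrow0$ lies between
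$$\inf_{\alpha\in\mathrm{Opt}(\xi)}\ \min_{\varphi\in\Lambda(\alpha;\xi)}\langle\varphi,h\rangle\quad\text{and}\quad\inf_{\alpha\in\mathrm{Opt}(\xi)}\ \max_{\varphi\in\Lambda(\alpha;\xi)}\langle\varphi,h\rangle .$$

(v) The pair $\xi^\rho$ is regular for almost every $\rho$. If $\xi$ is regular, the quotient in (iv) converges to $\langle\varphi,h\rangle$ for a fixed $\varphi\in\bigcap_{\alpha\in\mathrm{Opt}(\xi)}\Lambda(\alpha;\xi)$.

**Proposition 4.2.** Suppose that one input is rectifiably connected, or that one input is connected and $Z$ lies in a complete surface. Then $\Lambda(\alpha;\xi)$ is a singleton for every $\alpha\in\mathrm{Opt}(\xi)$. Congruent minimizers have the same potential.

Let $U$ be the set of functions $u(z)=\min_{w\in Z}(d_Z^2(z,w)-v(w))$ with $v\in C(Z)$ and $\min_Z u=0$. For a finite measure $\eta$ on $X_i$, define
$$\Phi_i(\eta)=\Bigl\{x\mapsto\min_{z\in Z}\bigl(2\lambda J_\gamma(x,z)+u(z)\bigr):\ u\in U,\ \gamma\in\mathcal P(X_i\times Z),\ P_{X_i,\sharp}\gamma\le\eta\Bigr\}.$$
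If the $X_i$-marginal of $\alpha$ is at most $\eta$ and $\varphi\in\Lambda(\alpha;\xi')$, then $\varphi_i\in\Phi_i(\eta)$ up to a constant. This follows by minimizing over the coordinates of the other input first.

The constraint involving $\eta$ is what removes the entropy of $X_i$. It turns a supremum over points of $X_i$ into an average. Put
$$S_n=\sum_{i=1}^2\ \sup_{f\in\Phi_i(\xi_i+2\tilde\xi_i+2\hat\xi_i)}\Bigl|\int f\,d(\hat\xi_i-\tilde\xi_i)\Bigr| .$$

**Proposition 4.3.** Let $Z$ be admissible. For every partition, $\sqrt n\,\mathbb ES_n\le C(1+\lambda)$ with $C=C(Z,D)$. For every $\varepsilon>0$ there is $\delta>0$, independent of $n$ and $\xi$, such that $\sqrt n\,\mathbb ES_n\le\varepsilon$ when all cells have diameter at most $\delta$. Full support of $\xi$ is not needed here.

## 5 Conclusion

For admissible targets, the value of a joint embedding can be estimated at the parametric rate for all compact inputs. It has a Gaussian limit for almost all weights.

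Our theorems concern global minimizers of the unregularized functional. They do not cover local solutions returned by block-coordinate descent. We leave open whether a limit law exists for all irregular, disconnected inputs.

## A Proofs

We use the Sudakov–Fernique, Dudley, Gaussian concentration and Efron–Stein inequalities [20], together with the following results.

- **(F1)** A real Lipschitz function on a separable Banach space is Gâteaux differentiable outside a set that is null for every nondegenerate Gaussian measure [17, Ch. 6].
- **(F2)** Uniformly bounded, uniformly Lipschitz convex functions on a $d$-dimensional cube have metric entropy $O(\varepsilon^{-d/2})$ in the supremum norm [18].
- **(F3)** On a complete Riemannian manifold, $d^2(\cdot,w)$ is locally Lipschitz and locally semiconcave in charts, uniformly for $w$ in a compact set [16, Ch. 10].
- **(F4)** The geodesic distances of $\mathbb R^3$, $\mathbb S^3$ and $\mathbb H^3$ have the form $|\Psi(z)-\Psi(z')|^2$ for a map $\Psi$ into a Hilbert space [19].

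### Proof of Proposition 4.1

For (i), glue a minimizer to optimal couplings of the marginals and use the Lipschitz bound for $K$. For (ii), note that $K_{\alpha^k}\to K_\alpha$ uniformly. By Arzelà–Ascoli the potentials converge along a subsequence, and conjugacy and optimality pass to the limit. The claim about minimizers follows from (i) and the continuity of $F$.

For the remaining parts we need one estimate. Let $\alpha\in\mathcal P(\Omega)$, $\alpha_0\in\Pi(\zeta)$ and $\varphi\in\Lambda(\alpha;\zeta')$. Let $\beta$ minimize $\int K_\alpha\,d\beta$ over $\Pi(\zeta')$. Duality gives $\int K_\alpha\,d(\beta-\alpha_0)\le\langle\varphi,\zeta'-\zeta\rangle$. Hence, for $\tau\ge0$,
$$F(\alpha+\tau(\beta-\alpha_0))\le F(\alpha)+\tau\langle\varphi,\zeta'-\zeta\rangle+4\|K\|_\infty\tau^2. \tag{1}$$

(iii) Put $\xi^s=(1-s)\xi'+s\xi''$. Apply (1) with $\alpha=\alpha_0\in\mathrm{Opt}(\xi^s)$ and $\zeta'=\xi''$. The new plan has marginals $\xi^{s+\tau(1-s)}$. So the upper right Dini derivative of $s\mapsto V(\xi^s)$ is at most $\langle\varphi,\xi''-\xi'\rangle$. Since this function is continuous, (iii) follows.

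(iv) For the lower bound, apply (iii) from $\xi+th$ to $\xi$ and use (ii). For the upper bound, fix $\alpha\in\mathrm{Opt}(\xi)$, a small $r>0$ and $\varphi^r\in\Lambda(\alpha;\xi+rh)$. With $\tau=t/r$, inequality (1) gives
$$V(\xi+th)-V(\xi)\le t\langle\varphi^r,h\rangle+O(t^2/r^2).$$
Let $t\downarrow0$, then let $r\downarrow0$ and use (ii).

(v) The map $\rho\mapsto V(\xi^\rho)$ is Lipschitz by (i), so (F1) gives the first claim.

Let $\alpha\in\mathrm{Opt}(\xi)$. By first-order optimality, $\alpha$ minimizes $\int K_\alpha$ over $\Pi(\xi)$. Since the marginals have full support, $\Lambda(\alpha;\xi)$ consists exactly of the continuous pairs satisfying
$$\varphi_1(x_1)+\varphi_2(x_2)\le K_\alpha(\omega)\ \text{ on }\Omega,\quad\text{with equality on }\operatorname{supp}\alpha. \tag{2}$$
In particular, $\Lambda(\alpha;\xi)$ is convex and compact.

Suppose that $\xi$ is regular. For continuous centered $g$ we have $\xi^{tg}=\xi+tg\xi+O(t^2)$ in total variation. So the derivative of $V$ in the direction $g\xi$ exists and is linear and continuous in $g$. By (iv), it is bounded by $\max_{\varphi\in\Lambda(\alpha;\xi)}\langle\varphi,g\xi\rangle$. By the separation theorem, it equals $\langle\varphi,g\xi\rangle$ for some fixed $\varphi\in\Lambda(\alpha;\xi)$.

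The derivative determines $\varphi$ up to constants, so $\varphi$ does not depend on $\alpha$. The formula extends to bounded $g$ by approximation in $L^1$ and (i). ∎

### Proof of Proposition 4.2

By symmetry, let $X_1$ satisfy the connectivity assumption. Take $\varphi,\varphi'\in\Lambda(\alpha;\xi)$ and put $f=\varphi_1-\varphi_1'$. By (2), it suffices to show that $f$ is constant.

*Rectifiably connected inputs.* Let $(x,z),(x',z')\in\operatorname{supp}\gamma_1$ and write $J=J_{\gamma_1}$. By (2),
$$2\lambda\bigl(J(x',z')-J(x,z')\bigr)\le\varphi_1(x')-\varphi_1(x)\le2\lambda\bigl(J(x',z)-J(x,z)\bigr).$$
The same holds for $\varphi_1'$. Expanding the squares in $J$ bounds the length of this interval, and we obtain
$$|f(x)-f(x')|\le4\lambda\,d_{X_1}(x,x')\,d_Z(z,z'). \tag{3}$$

Let $x(t)$ be a 1-Lipschitz curve. Cover $Z$ by finitely many closed sets $B_j$ of diameter at most $\varepsilon$. The closed sets
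$$T_j=\{t:(x(t),z)\in\operatorname{supp}\gamma_1\text{ for some }z\in B_j\}$$
cover the parameter interval. By (3), the Lipschitz function $f\circ x$ is $4\lambda\varepsilon$-Lipschitz on each $T_j$. Almost every point of $T_j$ is non-isolated, so $|(f\circ x)'|\le4\lambda\varepsilon$ almost everywhere. Letting $\varepsilon\to0$ shows that $f$ is constant.

*Connected inputs and surface targets.* On the ambient surface, define
$$u(z)=\min_{z_2,x_2}\bigl[d^2(z,z_2)+2\lambda J_{\gamma_2}(x_2,z_2)+c_\alpha-\varphi_2(x_2)\bigr],$$
and define $u'$ in the same way from $\varphi'$. Let $(x_1,z_1,z_2,x_2)\in\operatorname{supp}\alpha$. By (2), both minima at $z=z_1$ are attained at $(z_2,x_2)$, and $f(x_1)=u(z_1)-u'(z_1)$.

By (F3), finitely many convex charts cover $Z$ in which $p=M|z|^2-u$ and $p'=M|z|^2-u'$ are convex, for a large constant $M$. Any subgradient of $M|z|^2-d^2(z,z_2)$ at $z_1$ is a subgradient of both $p$ and $p'$.

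We claim that the values of $p-p'$ at points with a common subgradient form a null set. Then $f(X_1)$ is null and connected, hence a single point.

To prove the claim, consider the pairs $(z,q)$ with $z$ in a compact subset of the chart and $q\in\partial p(z)\cap\partial p'(z)$. By monotonicity, $m=z+q$ determines $(z,q)$. These points $m$ form a compact set $E\subset\mathbb R^2$. For two such pairs,
$$0\le p(\bar z)-p(z)-\langle q,\bar z-z\rangle\le\langle\bar q-q,\bar z-z\rangle\le\tfrac14|\bar m-m|^2,$$
and likewise for $p'$. Thus $H(m)=(p-p')(z)$ satisfies
$$|H(\bar m)-H(m)|\le\tfrac14|\bar m-m|^2\quad\text{on }E.$$
In particular, $H$ maps planar null sets to null sets.

Now let $m$ be a density point of $E$ and fix $N$. For small $r$, every point of $B(m,r)$ is within $r/N$ of $E$. Hence each point of $E\cap B(m,r)$ is joined to $m$ by $N$ steps in $E$, each of length at most $3r/N$. So $H(E\cap B(m,r))$ has diameter at most $9r^2/(2N)$.

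By the $5r$-covering lemma, the image of the set of density points has outer measure $O(1/N)$. Letting $N\to\infty$ proves the claim.

*Congruent minimizers.* Condition (2) remains valid when $Z$ is replaced by the compact subset that $\alpha$ occupies. Uniqueness also holds for this smaller target. So $\varphi_\alpha$ depends only on the congruence class of $\alpha$. ∎

### Proof of Proposition 4.3

**Step 1: Two properties of admissible targets.** By (F2) and (F3), applied in finitely many charts,
$$\log N(U,\varepsilon)\le C\varepsilon^{-3/2}, \tag{4}$$
where $N(U,\varepsilon)$ is the covering number in the supremum norm. We also claim that
$$d_Z(z,z')=\langle a(z),b(z')\rangle \tag{5}$$
in a separable Hilbert space, with $a$ bounded and $b$ Hölder continuous. Both statements are clear for finite $Z$. In the setting of (F4), take $a=(|\Psi|^2,1,\Psi)$ and $b=(1,|\Psi|^2,-2\Psi)$.

For a surface, double a compact domain containing a large ball around $Z$, keeping the metric on that ball. This does not change distances in $Z$. So we may assume that the surface is closed.

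Let $f=d(\cdot,z')$. Laplacian comparison gives $\Delta f\le C(1+1/f)$ in the sense of distributions. The right side is integrable, uniformly in $z'$, and $\Delta f$ has total mass zero. Hence $\Delta f$ is a measure of uniformly bounded variation.

Let $\mu_k$ be the eigenvalues of $-\Delta$, and let $f_k$ be the Fourier coefficients of $f$. Since $f$ is 1-Lipschitz,
$$\sum_k\mu_k(1-e^{-t\mu_k})f_k^2\le\|\Delta f\|_{TV}\,\|f-e^{t\Delta}f\|_\infty\le C\sqrt t .$$
Thus $\sum_{\mu_k\ge R}\mu_kf_k^2\le CR^{-1/2}$, and $f$ is uniformly bounded in the Sobolev space $H^{4/3}$.

The map $z'\mapsto d(\cdot,z')$ is Lipschitz into $L^2$. By interpolation, it is Hölder into $H^{5/4}$. Point evaluations are uniformly bounded on $H^{5/4}$, so (5) holds with $b(z')=d(\cdot,z')$ and $a(z)$ the reproducing kernel.

**Step 2: A dominating Gaussian process.** Write $X=X_i$. Fix points $x^1,\dots,x^n\in X$ and a measure $\eta$ of mass at most $7$. Denote the elements of $\Phi_i(\eta)$ by $f_{\gamma,u}$. Put
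$$A(z)=(1,a(z))^{\otimes2},\qquad B(s,z')=(s,-b(z'))^{\otimes2},\qquad v_\gamma(x)=\int B(d_X(x,x'),z')\,d\gamma(x',z').$$
By (5), $J_\gamma(x,z)=\langle A(z),v_\gamma(x)\rangle$. Therefore
$$|f_{\gamma,u}(x)-f_{\gamma',u'}(x)|\le C\lambda\,|v_\gamma(x)-v_{\gamma'}(x)|+\|u-u'\|_\infty. \tag{6}$$

With independent isonormal processes $\mathcal G_j$, define
$$\Xi(x',z')=n^{-1/2}\sum_{j=1}^n\mathcal G_j\bigl(B(d_X(x^j,x'),z')\bigr).$$
Our bounds will not depend on the dimension of the Hilbert space. When integrating $\Xi$, we may therefore project onto finite-dimensional subspaces and pass to the limit.

The variance of $\Xi$ is bounded. Its increments in $L^2$ are Lipschitz in $x'$ and Hölder in $z'$, with constants depending only on $Z$ and $D$. Since $Z$ has polynomial covering numbers, Dudley's inequality gives, for fixed $x',x''$ with $d_X(x',x'')\le r$,
$$\mathbb E\sup_{z'}|\Xi(x',z')|\le C,\qquad \mathbb E\sup_{d_Z(z',z'')\le r}|\Xi(x',z')-\Xi(x'',z'')|\le w(r). \tag{7}$$
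Here $w(r)\to0$ as $r\to0$, and $w$ depends only on $Z$ and $D$.

Let $R=\operatorname{diam}U$. By (4), there are nested partitions $\mathcal A_k$ of $U$ into sets of diameter at most $R2^{-k}$, with $\log|\mathcal A_k|\le C2^{3k/2}$. Attach a new independent standard Gaussian $g_{k,A}$ to each cell, and set
$$Y_u=R\sum_{k\ge1}2^{1-k}g_{k,\mathcal A_k(u)} .$$
Looking at the first level that separates $u$ from $u'$ gives $\mathbb E(Y_u-Y_{u'})^2\ge\|u-u'\|_\infty^2$. On any cell of $\mathcal A_m$, the expected supremum of $Y$ is at most
$$C\sum_{k>m}2^{-k}2^{3k/4}\le C2^{-m/4}.$$

Let $g_1,\dots,g_n$ be independent standard Gaussians. By (6) and Sudakov–Fernique, for every set $\Theta$ of indices $(\gamma,u)$,
$$\mathbb E\sup_\Theta\ \pm n^{-1/2}\sum_jg_jf_{\gamma,u}(x^j)\le C\lambda\,\mathbb E\sup_\Theta\int\Xi\,d\gamma+C\,\mathbb E\sup_\Theta Y_u. \tag{8}$$
The marginal constraint gives
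$$\int\Xi\,d\gamma\le\int\sup_{z'}|\Xi(x',z')|\,d\eta(x').$$
By (7), the right side of (8) is at most $C(1+\lambda)$.

**Step 3: Finitely many classes of small complexity.** Fix $\varepsilon'>0$. We split the indices into $M$ classes on each of which (8) is at most $\varepsilon'$. The number $M$ will not depend on $n$, $\eta$ or the points $x^j$.

Choose finite $r$-nets of $X$ and $Z$, and let $N$ be the size of their product. Let $\bar\gamma$ be the push-forward of $\gamma$ under Borel nearest-point maps onto these nets. By (7),
$$\mathbb E\sup_\gamma\Bigl|\int\Xi\,d(\gamma-\bar\gamma)\Bigr|\le7w(r).$$
Split the simplex of measures on the product net into finitely many sets of total variation diameter at most $r/N$. Classify $(\gamma,u)$ by the set containing $\bar\gamma$ and by the cell $\mathcal A_m(u)$.

Within a class, fix one element $\gamma_0$. The variable $\int\Xi\,d\bar\gamma_0$ has mean zero, and $\mathbb E\sup|\int\Xi\,d(\bar\gamma-\bar\gamma_0)|\le Cr$. So (8) is at most
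$$C\lambda(w(r)+r)+C2^{-m/4}.$$
This is at most $\varepsilon'$ for small $r$ and large $m$.

Now let $y^1,\dots,y^n$ be further points with $d_X(x^j,y^j)\le\delta$, and put
$$\Delta(f)=n^{-1/2}\sum_jg_j\bigl(f(x^j)-f(y^j)\bigr).$$
On each class, the supremum of $\Delta$ has expectation at most $2\varepsilon'$, and so does that of $-\Delta$. These suprema are $L\delta$-Lipschitz functions of $(g_j)$, because each $f$ is $L$-Lipschitz. Gaussian concentration gives
$$\mathbb E\sup_{f\in\Phi_i(\eta)}|\Delta(f)|\le2\varepsilon'+L\delta\sqrt{2\log(2M)}. \tag{9}$$
Using a single class, Step 2 and $\delta=D$, we also obtain the bound $C(1+\lambda)$.

**Step 4: Symmetrization.** Condition on the cells in which the sample points $x^j$ lie. Draw $y^j$ independently from $\xi_i$ conditioned on the cell of $x^j$. Their empirical measure $\hat\xi_i'$ has conditional mean $\tilde\xi_i$.

By Jensen's inequality, the expectation of the $i$-th term of $S_n$ is at most
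$$\mathbb E\sup_{f\in\Phi_i(\eta)}\Bigl|\int f\,d(\hat\xi_i-\hat\xi_i')\Bigr|,\qquad \eta=\xi_i+2\tilde\xi_i+2\hat\xi_i+2\hat\xi_i' .$$
The measure $\eta$ has mass $7$ and is unchanged when $x^j$ and $y^j$ are exchanged. So we may insert independent random signs. Replacing these by Gaussians costs a factor $\sqrt{\pi/2}$.

Now apply (9), choosing first $\varepsilon'$ and then $\delta$. The bound $C(1+\lambda)$ follows in the same way. ∎

### Proof of Theorem 3.1

Every pair on the segment $[\hat\xi,\tilde\xi]$ is dominated by $\hat\xi+\tilde\xi$. Applying Proposition 4.1(iii) in both directions gives
$$|V(\hat\xi)-V(\tilde\xi)|\le S_n .$$
Proposition 4.3 proves (ii). For (i), take the trivial partitions, for which $\tilde\xi=\xi$. ∎

### Proof of Theorems 3.2 and 3.3

**The limit laws.** In Theorem 3.2, let $\mathcal F=\{\varphi\}$, with $\varphi$ from Proposition 4.1(v). In Theorem 3.3, let $\mathcal F=\{\varphi_\alpha:\alpha\in\mathrm{Opt}(\xi)\}$, which is well defined by Proposition 4.2 and compact by Proposition 4.1(ii). In both cases, Proposition 4.1 shows that $V$ has the directional derivative
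$$V'(h)=\min_{\varphi\in\mathcal F}\langle\varphi,h\rangle$$
for all $h=g\xi$ with $g$ bounded and centered.

Fix $\varepsilon>0$ and partitions with $\sqrt n\,\mathbb ES_n\le\varepsilon$ for all $n$. Then $h_n=\sqrt n(\tilde\xi-\xi)$ lies in a fixed finite-dimensional space and is bounded in $L^2$. Since $V$ is Lipschitz, its difference quotients converge uniformly on bounded subsets of this space. Hence
$$\mathbb E\bigl|\sqrt n\,(V(\tilde\xi)-V(\xi))-V'(h_n)\bigr|\to0 .$$

Each $\varphi\in\mathcal F$ has $\varphi_i\in\Phi_i(\xi_i)$, so $|\langle\varphi,h_n\rangle-\mathbb G_n(\varphi)|\le\sqrt nS_n$. We also have $|V(\hat\xi)-V(\tilde\xi)|\le S_n$. Since $\varepsilon$ is arbitrary,
$$\mathbb E\bigl|\sqrt n\,(V(\hat\xi)-V(\xi))-m_n\bigr|\to0,\qquad m_n=\min_{\varphi\in\mathcal F}\mathbb G_n(\varphi). \tag{10}$$

For pairs $\varphi,\varphi'$ with components in $\Phi_i(\xi_i+\hat\xi_i)$, we have
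$$|\mathbb G_n(\varphi)-\mathbb G_n(\varphi')|\le2\sqrt nS_n+\|\varphi-\varphi'\|\,\|h_n\|_{TV}. \tag{11}$$
So $\mathbb G_n$ is asymptotically equicontinuous on these pairs. Together with the multivariate central limit theorem, this gives $\mathbb G_n\to\mathbb G$ in law in $C(\mathcal F)$. Both limit laws now follow from (10). If all minimizers are congruent, then $\mathcal F$ is a singleton by Proposition 4.2.

**The bootstrap.** Keep the same partitions, and define componentwise
$$\xi^\circ=\sum_A\hat\xi^*(A)\,\hat\xi(\cdot\mid A),\qquad \tilde\xi^*=\sum_A\hat\xi^*(A)\,\xi(\cdot\mid A).$$
Take the cells small enough for Theorem 3.1(ii). Applied to the population $\hat\xi$, it gives
$$\sqrt n\,\mathbb E|V(\hat\xi^*)-V(\xi^\circ)|\le\varepsilon .$$

With probability tending to one, $\xi^\circ\le2\hat\xi$ and $\tilde\xi^*\le2\tilde\xi$. Moreover,
$$\xi^\circ-\tilde\xi^*=\hat\xi-\tilde\xi+\sum_A\bigl(\hat\xi^*(A)-\hat\xi(A)\bigr)\bigl(\hat\xi(\cdot\mid A)-\xi(\cdot\mid A)\bigr).$$
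The scalar factors are $O_P(n^{-1/2})$, and the conditional empirical measures converge in $W_1$. Since potentials are $L$-Lipschitz, Proposition 4.1(iii) yields
$$|V(\xi^\circ)-V(\tilde\xi^*)|\le S_n+o_P(n^{-1/2}).$$

Finite-dimensional differentiability gives
$$V(\tilde\xi^*)-V(\xi)=\langle\varphi,\tilde\xi^*-\xi\rangle+o_P(n^{-1/2}).$$
Finally, $\varphi_i$ differs from its cell averages by at most $L\delta$. A variance computation gives $n\,\mathbb E\langle\varphi,\tilde\xi^*-\hat\xi^*\rangle^2\le4L^2\delta^2$.

Let $\varepsilon,\delta\to0$ and subtract (10). We obtain
$$\sqrt n\,(V(\hat\xi^*)-V(\hat\xi))=\sqrt n\,\langle\varphi,\hat\xi^*-\hat\xi\rangle+o_P(1).$$
The bootstrap central limit theorem for sample means completes the proof of Theorem 3.2.

**The selected embedding.** Proposition 4.1(ii) gives $W_1(\alpha_n,\bar\alpha_n)\to0$ almost surely.

Fix $s\in(0,1)$ and put $\xi^s=(1-s)\hat\xi+s\xi$. Starting from $\alpha^0=\alpha_n$, define
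$$\alpha^{j+1}=\alpha^j+\tfrac sn(\beta^j-\alpha_n),\qquad 0\le j<n,$$
where $\beta^j$ minimizes $\int K_{\alpha^j}\,d\beta$ over $\Pi(\xi)$. All $\alpha^j$ are probability measures within $2s$ of $\alpha_n$ in total variation, and $\alpha^n\in\Pi(\xi^s)$. Choose $\varphi^j\in\Lambda(\alpha^j;\xi)$. Summing (1) over $j$ gives
$$\sqrt n\,(V(\hat\xi)-V(\xi^s))\ge s\min_j\mathbb G_n(\varphi^j)-O(n^{-1/2}).$$

Next apply Proposition 4.1(iii) from $\xi^s$ to $\xi$. The potentials that occur approach $\mathcal F$ by Proposition 4.1(ii). By (11),
$$\sqrt n\,(V(\xi^s)-V(\xi))\ge(1-s)\,m_n-o_P(1).$$
Adding the two inequalities and using (10), we find $\min_j\mathbb G_n(\varphi^j)\le m_n+o_P(1)$.

Fix $\kappa>0$. By compactness, Proposition 4.1(ii) and uniqueness, we can choose $s$ so small that
$$\max_j\|\varphi^j-\varphi_{\bar\alpha_n}\|\le\kappa$$
for all large $n$, almost surely. Inequality (11) then gives
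$$0\le\mathbb G_n(\varphi_{\bar\alpha_n})-m_n\le2\sqrt nS_n+\kappa\|h_n\|_{TV}+o_P(1).$$
Choose first the partitions and then $\kappa$ to make the right side small. This completes the proof of Theorem 3.3. ∎

### Proof of Theorem 3.4

By Propositions 4.1(v) and 4.2, we have $\Lambda(\alpha;\xi)=\{\varphi\}$ for all $\alpha\in\mathrm{Opt}(\xi)$. Parts (ii) and (iii) of Proposition 4.1 imply
$$|V(\xi'')-V(\xi')-\langle\varphi,\xi''-\xi'\rangle|\le e(\xi',\xi'')\,\|\xi''-\xi'\|_{TV},$$
where $e$ is bounded and tends to zero as $\xi',\xi''\to\xi$ weakly.

Put $R_n=V(\hat\xi)-\langle\varphi,\hat\xi\rangle$. Replacing one sample point by an independent copy changes $R_n$ by $e_n/n$, where $e_n$ is bounded and tends to zero almost surely. The Efron–Stein inequality and dominated convergence give $n\operatorname{Var}R_n\to0$. This is the assertion. ∎

### Proof of Proposition 3.5

For any 4-plan, write $d_{X_1}-d_{X_2}$ as the sum of the two distortions and the term $d_Z(z_1,z_1')-d_Z(z_2,z_2')$. The last term is bounded in absolute value by $d_Z(z_1,z_2)+d_Z(z_1',z_2')$. Hence
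$$\mathrm{GW}^2\le3\max(4,1/\lambda)\,V. \tag{12}$$
In both examples $V(\xi)=0$.

(i) Let $\hat p_1,\hat p_2$ be the empirical masses of the point $0$. All distances are $0$ or $1$, so
$$\mathrm{GW}^2\ge2\,|\hat p_1(1-\hat p_1)-\hat p_2(1-\hat p_2)| .$$
After multiplication by $\sqrt n$, the right side converges to the absolute value of a nondegenerate Gaussian. Thus $\sqrt nV(\hat\xi)$ is nonnegative and does not tend to zero.

(ii) For a minimizer $\alpha$, the function $K_\alpha$ is nonnegative and vanishes on $\operatorname{supp}\alpha$. By (2) and Proposition 4.2, $\varphi_\alpha=0$.

Let $\pi$ be an optimal GW coupling of the two samples, and write $\bar x,\bar y$ for centered coordinates. Double centering is an orthogonal projection in $L^2(\pi\otimes\pi)$. Applying it to $|x-x'|^2-|y-y'|^2$ gives
$$\iint\bigl(\langle\bar x,\bar x'\rangle-\langle\bar y,\bar y'\rangle\bigr)^2\,d\pi\,d\pi\le d\cdot\mathrm{GW}^2 .$$
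Integrate the inner difference against $\bar x'$ and use Cauchy–Schwarz. This gives
$$\int|\Sigma\bar x-\Sigma'\bar y|^2\,d\pi\le d^2\,\mathrm{GW}^2,$$
where $\Sigma$ is the covariance of the first sample and $\Sigma'$ is the cross-covariance under $\pi$.

With probability tending to one, $\Sigma\succeq I/24$. Then some affine map $T$, with coefficients bounded in terms of $d$, satisfies
$$\int|x-Ty|^2\,d\pi\le C_d\,\mathrm{GW}^2 .$$

Let $r=c_dn^{-1/d}$ with $c_d$ small. The affine maps in question have an $r$-net of polynomial size in the supremum norm on the cube. For each map in the net, the $2r$-neighborhood of the image of the second sample has volume at most $1/4$.

By Hoeffding's inequality and a union bound, with probability tending to one, at least half of the first sample lies outside each of these neighborhoods. Then $\int|x-Ty|^2\,d\pi\ge r^2/2$. Now use (12). ∎

### Proof of Theorem 3.6

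Take $\Omega=X_1\times X_2$ and $K=(d_{X_1}-d_{X_2})^2$, so that $K_\alpha=2J_\alpha$. The proof of Proposition 4.1 uses only that $K$ is symmetric and Lipschitz, so it applies. Inequality (3) holds with $\lambda=1$, and also with the two spaces exchanged. This gives uniqueness of potentials when one space is rectifiably connected. The proof of Theorem 3.4 then yields (i).

Now let $X_2\subset\mathbb R^d$ with $d\le3$, and translate so that $0\in X_2$. The formula
$$\varphi_2(z)=\min_x\bigl(2J_\alpha(x,z)-\varphi_1(x)\bigr)$$
extends $\varphi_2$ to $\mathbb R^d$. Each function $|z|^2-J_\alpha(x,z)$ is convex and $CD$-Lipschitz in $z$, because $|z-z'|$ is convex. So $2|z|^2-\varphi_2(z)$ has the same properties.

Let $U'$ be the closure in $C(X_2)$ of the set of all such $\varphi_2$, normalized by $\varphi_2(0)=0$. By (F2), $U'$ satisfies (4). The potential $\varphi_1$ belongs to $\Phi_1(\eta)$, defined with $-U'$ in place of $U$, whenever the first marginal of $\alpha$ is at most $\eta$.

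For the second component, take $\Phi_2=U'$. Its elements are $L$-Lipschitz on $X_2$, and (8) holds for this class with the term $Y_u$ alone. Hence Proposition 4.3 holds.

If $d\le2$, let $\varphi,\varphi'\in\Lambda(\alpha;\xi)$ and $(x,z)\in\operatorname{supp}\alpha$. Up to additive constants, $2J_\alpha(x,\cdot)$ touches both $\varphi_2$ and $\varphi_2'$ from above at $z$. So the convex functions $2|\cdot|^2-\varphi_2$ and $2|\cdot|^2-\varphi_2'$ have a common subgradient at $z$. By the claim in the proof of Proposition 4.2, the set
$$(\varphi_1-\varphi_1')(X_1)=-(\varphi_2-\varphi_2')(X_2)$$
is null. If either space is connected, this set is a single point.

The proofs of Theorems 3.1–3.3 use only (1) and Propositions 4.1–4.3, so they give (ii). ∎
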